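# Stable barycenters in Hilbert geometry: A dimension-free mean on the positive-definite bicone and polynomial growth on the worst domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A barycenter map is $L$-stable if it fixes Dirac masses and is $L$-Lipschitz for the 1-Wasserstein distance. We ask how large $L$ must be in a Hilbert geometry of high dimension. On the bicone of symmetric matrices $0\prec X\prec I$, whose closure parameterizes the centered extended Gaussians, we construct an explicit 86-stable barycenter for every matrix size. No such bound holds for general domains: the worst constant among $N$-dimensional Hilbert geometries lies between $cN^{1/37}$ and $CN^{3/4}\sqrt{\log 2N}$. The lower bound comes from positive quartic forms. For $n\times n$ correlation matrices, the best constant is at most $2\sqrt n$ and tends to infinity with $n$.

## 1 Introduction

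The averaging problem for extended Gaussians is posed in §1.1. Earlier work on barycenters is reviewed in §1.2, and the results are listed in §1.3.

### 1.1 Averaging extended Gaussians

James [7] represents a centered Gaussian of covariance $\Sigma$ by the matrix $\Sigma(I+\Sigma)^{-1}$. These matrices fill the variance-precision manifold
$$\mathrm{VPM}(n)=\{X\in\mathrm{Sym}(n):0\prec X\prec I\}.$$
The boundary of this bicone accounts for degenerate covariances and precisions. Karwowski and Nielsen [9] computed its Hilbert distance,
$$d_H(A,B)=\log\frac{\lambda_{\max}(\hat B^{-1}\hat A)}{\lambda_{\min}(\hat B^{-1}\hat A)},\qquad \hat A=\mathrm{diag}(A,I-A),$$
and classified its isometries. They proposed it as an alternative to the affine-invariant Riemannian metric (AIRM) on the positive-definite cone $\mathrm{PD}(n)$.

Much of the usefulness of the AIRM comes from its mean, which is stable in the following sense. For a metric space $(X,d)$, let $\mathcal P(X)$ be the set of finitely supported probability measures. Let $W(\mu,\mu')$ be the least value of $\int d(x,y)\,d\pi$ over couplings $\pi$ of $\mu$ and $\mu'$.

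**Definition 1 (Stable barycenter).** A map $b:\mathcal P(X)\to X$ is an *$L$-stable barycenter* if
$$b(\delta_x)=x\qquad\text{and}\qquad d(b(\mu),b(\mu'))\le L\,W(\mu,\mu').$$
For a bounded open convex set $\Omega$ with its Hilbert distance, $\beta(\Omega)$ is the infimum of such $L$. We write $\beta_N$ for the supremum of $\beta(\Omega)$ over domains of dimension $N\ge1$.

Always $L\ge1$. Stability implies that moving one of $k$ data points by a distance $R$ moves their mean by at most $LR/k$.

The arithmetic mean is not stable, even on $\mathrm{VPM}(1)=(0,1)$. As $t\to0$, the Wasserstein distance between $\delta_{t^2}$ and $(1-t)\delta_{t^2}+t\delta_{1/2}$ tends to zero, while the distance between their means tends to infinity.

### 1.2 Barycenters and Hilbert geometry

Complete CAT(0) spaces have 1-stable barycenters [23]. More generally, a complete metric space has one exactly when it has a conical geodesic bicombing. See [1, Theorem 2.6], which builds on [4, 18]. Barycenters with larger constants are used in Lipschitz extension [16] and in clustering [12].

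In Hilbert geometry, the main positive result concerns symmetric cones. There the Karcher mean is monotone, by a theorem of Lawson and Lim [14], and hence 1-stable. On general domains, Nussbaum and Walsh [22] bound the divergence of straight geodesics independently of the dimension, which controls means of two points. Means that preserve linear structure or sparsity are studied in [17, 11]. Clustering of correlation matrices in Hilbert geometry is studied in [20].

On the negative side, a Hilbert geometry is nonpositively curved in Busemann's sense only if its domain is an ellipsoid [10]; see also [6]. The following example shows why one must allow $L>1$ on the bicone.

**Example 1.** In $\mathrm{VPM}(2)$, take $O=\mathrm{diag}(\frac12,\frac34)$, $A=\mathrm{diag}(\frac45,\frac9{10})$ and $B=\mathrm{diag}(\frac45,\frac35)$. The lines $OA$ and $OB$ pass through extreme points of the closed bicone, so they are unique geodesics [3]. The Hilbert midpoints of $OA$ and $OB$ are $\mathrm{diag}(\frac23,\frac56)$ and $\mathrm{diag}(\frac23,\frac23)$. Their distance $\log\frac52$ exceeds $\frac12d_H(A,B)=\frac12\log6$. Hence no barycenter is 1-stable.

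### 1.3 Contributions and paper outline

Throughout, $c$ and $C$ are positive absolute constants. After the preliminaries of §2, we prove the following results.

- The bicone has an explicit 86-stable barycenter for every $n$ (Theorem 1, §3). The same constant works on the closed bicone for the regularized distances $d_{H,\epsilon}$ of [9] with $0<\epsilon\le1$ (Corollary 1).
- A domain whose cone is a linear section of $\mathrm{PD}(m)$ has $\beta\le2\sqrt m$ (Theorem 2, §4).
- The worst constant grows like a power of the dimension, but sublinearly (Theorem 3 in §4 and Corollary 2 in §5):
$$cN^{1/37}\le\beta_N\le CN^{3/4}\sqrt{\log 2N}.$$
- Correlation matrices have no barycenter whose stability constant is independent of their size (Theorem 5, §5).

To our knowledge, no published work gives a dimension-free bound for the bicone, a sublinear bound for all domains, or a lower bound that grows with the dimension. We do not determine the exact exponent of $\beta_N$.

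## 2 Hilbert and Thompson barycenters

### 2.1 Cones and distances

Let $K$ be an open convex pointed cone in a finite-dimensional space $V$. Write $x\preceq y$ when $y-x\in\overline K$.

**Definition 2 (Thompson and Hilbert distances).** For $x,y\in K$ and $h\in V$, put
$$\|h\|_x=\min\{\lambda:-\lambda x\preceq h\preceq\lambda x\},$$
$$d_T(x,y)=\log\max(\|x\|_y,\|y\|_x),\qquad d_H(x,y)=\log(\|x\|_y\|y\|_x).$$
We write $\beta_T(K)$ for the infimum of the stability constants of $(K,d_T)$.

The space $(K,d_T)$ is geodesic [21]. For every nonzero positive linear functional $\alpha$, the function $\log\alpha$ is 1-Lipschitz on it.

Every Hilbert geometry is a bounded slice $\Omega=K\cap\{\ell=1\}$ equipped with $d_H$. On such a slice $\|x\|_y\ge1$, so
$$d_H\le2d_T\ \text{ on }K,\qquad d_T\le d_H\ \text{ on }\Omega.\tag{1}$$

**Lemma 1 (Comparison).** $\frac12\beta(\Omega)\le\beta_T(K)\le3\beta(\Omega)$.

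*Proof.* If $b$ is $L$-stable on $K$, then $b/\ell(b)$ is $2L$-stable on $\Omega$ by (1). Conversely, let $b$ be $L$-stable on $\Omega$. For $\mu\in\mathcal P(K)$, let $\bar\mu$ be its radial projection to $\Omega$. By (1), the map $\mu\mapsto\exp(\int\log\ell\,d\mu)\,b(\bar\mu)$ is $(2L+1)$-stable on $K$. ∎

The *speed* of a Lipschitz curve $y$ in $K$ is $\|\dot y\|_y$, defined almost everywhere. Applying positive functionals shows that the speed is at most $\lambda$ exactly when the curve is $\lambda$-Lipschitz for $d_T$.

To prove stability, we fix $\mu_0,\mu_1$ and put
$$\omega=W(\mu_0,\mu_1),\qquad \mu=(1-\tau)\mu_0+\tau\mu_1\quad(0\le\tau\le1).$$
This path is $\omega$-Lipschitz for $W$, and $|\int f\,d(\mu_1-\mu_0)|\le\mathrm{Lip}(f)\,\omega$. It therefore suffices to show that $b(\mu)$ has speed at most $L\omega$. Dots denote derivatives in $\tau$.

### 2.2 The Karcher mean

The Karcher mean $\Lambda(\mu)$ on $\mathrm{PD}(m)$ minimizes the mean squared AIRM distance. It commutes with congruences and is monotone in each atom. Multiplying an atom of mass $w$ by $t>0$ multiplies it by $t^w$ [14]. Applying the last two properties to a coupling gives
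$$d_T(\Lambda(\mu),\Lambda(\mu'))\le W(\mu,\mu').\tag{2}$$

### 2.3 A damped arithmetic mean

For $\mu\in\mathcal P(K)$, define
$$D(x)=\int d_T(x,y)\,d\mu(y),\qquad\sigma=\int D\,d\mu,\qquad Z=\frac{\int e^{-D(x)}x\,d\mu(x)}{\int e^{-D(x)}\,d\mu(x)}.\tag{3}$$
For $\mu=\delta_x$ we get $\sigma=0$ and $Z=x$.

**Lemma 2 (Damped mean).**

1. If $y\in K$ satisfies $d_T(x,y)\le D(x)+a$ on the support of $\mu$, then $d_T(Z,y)\le\sigma+a$.
2. We have $|\dot\sigma|\le2\omega$, and $Z$ has speed at most $5e^{2\sigma}\omega$.

*Proof.* Jensen's inequality gives $\int e^{-D}d\mu\ge e^{-\sigma}$ and $\int e^{-2D}d\mu\ge(\int e^{-D}d\mu)^2$. Part 1 follows by integrating
$$e^{-2D(x)-a}y\preceq e^{-D(x)}x\preceq e^ay.$$

For part 2, the function $D$ is 1-Lipschitz and $|\dot D|\le\omega$. Thus $|\dot\sigma|\le2\omega$.

Fix a nonzero positive functional $\alpha$, and put $g=\exp\int\log\alpha\,d\mu$ and $f=e^{-D}\alpha$. Since $|\log\alpha-\log g|\le D$, we have $ge^{-2D}\le f\le g$. As $\log f$ is 2-Lipschitz, $f$ is $2g$-Lipschitz. Hence
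$$\Big|\frac d{d\tau}\int f\,d\mu\Big|\le3g\omega,\qquad\int f\,d\mu\ge ge^{-2\sigma}.$$
Similarly, the denominator in (3) is at least $e^{-\sigma}$, and its derivative is at most $2\omega$ in absolute value. Therefore $|\frac d{d\tau}\log\alpha(Z)|\le5e^{2\sigma}\omega$. ∎

## 3 A dimension-free barycenter on the variance-precision manifold

Two imperfect means are available. The Karcher means of $X$ and of $I-X$ move slowly, but need not add up to $I$. The damped mean stays in the bicone, but its speed bound is exponential in the spread $\sigma$. We combine them so that the fast motion is suppressed.

Embed $\mathrm{VPM}(n)$ in $\mathrm{PD}(2n)$ by $X\mapsto\hat X$, and give it the induced Thompson distance. Formula (3) then defines $\sigma$ and a matrix $Z\in\mathrm{VPM}(n)$. Write $\bar Z=I-Z$.

**Definition 3 (Bicone barycenter).** Let $G_1$ and $G_2$ be the Karcher means of $X$ and $I-X$ under $\mu$. Put
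$$P_i=(I+e^{5\sigma}G_i)^{-1},\qquad F=\tfrac12\big(I-\bar ZP_1\bar Z+ZP_2Z\big),$$
and
$$b(\mu)=(1-\theta)Z+\theta F,\qquad\theta=\min(1,6\sigma).$$

**Theorem 1 (Stability on the bicone).** For every $n\ge1$, the map $b$ is an 86-stable barycenter on $(\mathrm{VPM}(n),d_H)$. It commutes with orthogonal conjugations and with $X\mapsto I-X$.

By [9], these maps generate all isometries when $n\ge2$.

*Proof.* Replacing $X$ by $I-X$ exchanges $Z$ with $\bar Z$, $P_1$ with $P_2$, and $F$ with $I-F$. Orthogonal equivariance is clear, and so is $b(\delta_X)=X$. By this symmetry, every estimate below for $F$ also holds for $I-F$.

We have
$$2F=(2Z-Z^2)+\bar Z(I-P_1)\bar Z+ZP_2Z\succeq Z.\tag{4}$$
So $F$ and $b(\mu)$ lie in $\mathrm{VPM}(n)$.

By (2), $d_T(\hat X,\mathrm{diag}(G_1,G_2))\le D(\hat X)$. Lemma 2 therefore gives
$$d_T(Z,G_1)\le\sigma,\qquad d_T(\bar Z,G_2)\le\sigma.\tag{5}$$

*Speed of $F$.* Fix $u\in\mathbb R^n$ and define $a_1,a_2,a_3\ge0$ by
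$$a_1^2=\langle Zu,u\rangle,\qquad a_2^2=\langle(I-P_1)\bar Zu,\bar Zu\rangle,\qquad a_3^2=\langle P_2Zu,Zu\rangle.$$
By (4), $a_1^2+a_2^2+a_3^2\le2\langle Fu,u\rangle$. With $x=P_1\bar Zu$ and $y=P_2Zu$, differentiation gives
$$2\langle\dot Fu,u\rangle=-\langle\dot P_1\bar Zu,\bar Zu\rangle+\langle\dot P_2Zu,Zu\rangle+2\langle\dot Zx,u\rangle+2\langle\dot Zy,u\rangle.\tag{6}$$

The matrices $e^{5\sigma}G_i$ have speed at most $11\omega$. Inversion and addition of $I$ do not increase Thompson distances. Hence $I-P_1=(I+e^{-5\sigma}G_1^{-1})^{-1}$ and $P_2$ also have speed at most $11\omega$. The first two terms of (6) thus contribute at most $11\omega(a_2^2+a_3^2)$ in absolute value.

For the last two terms, combine (5) with $P_iG_iP_i=e^{-5\sigma}P_i(I-P_i)$. This gives
$$|Z^{1/2}x|\le e^{-2\sigma}a_2,\qquad|\bar Z^{1/2}y|\le e^{-2\sigma}a_3.$$
We also have
$$|y|\le a_3,\qquad|u-x|=|Zu+(I-P_1)\bar Zu|\le a_1+a_2.$$
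By Lemma 2, for all vectors $v,v'$ and for both $S=Z$ and $S=\bar Z$,
$$|\langle\dot Zv,v'\rangle|\le5e^{2\sigma}\omega\,|S^{1/2}v|\,|S^{1/2}v'|.$$
Taking $S=Z$ in the first two estimates below and $S=\bar Z$ in the third, we get
$$|\langle\dot Zx,u\rangle|\le5\omega a_1a_2,\qquad|\langle\dot Zy,x\rangle|\le5\omega a_2a_3,\qquad|\langle\dot Zy,u-x\rangle|\le5\omega a_3(a_1+a_2).$$
So the last two terms of (6) contribute at most
$$10\omega(a_1a_2+a_1a_3+2a_2a_3)\le15\omega(a_1^2+a_2^2+a_3^2).$$
Altogether $\pm\dot F\preceq26\omega F$.

*Speed of $b$.* If $\sigma>1/6$, then $b=F$. Suppose $\sigma\le1/6$. Then $Z$ has speed less than $7\omega$. Moreover $I-P_1\preceq e^{5\sigma}G_1\preceq eZ$, so (4) gives
$$\tfrac12Z\preceq F\preceq(1+\tfrac e2)Z.$$
Hence $\pm(F-Z)$ is bounded by both $\frac e2Z$ and $\frac e2F$, and therefore by $\frac e2b$. Since $|\dot\theta|\le12\omega$, we obtain
$$\pm\dot b\preceq(26+6e)\,\omega\,b\preceq43\,\omega\,b.$$
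The same holds for $I-b$. Thus $b$ is 43-stable for the Thompson distance, and 86-stable for $d_H$ by (1). ∎

To include degenerate Gaussians, Karwowski and Nielsen use the Hilbert distance $d_{H,\epsilon}$ of the enlarged bicone $-\epsilon I\prec X\prec(1+\epsilon)I$.

**Corollary 1 (Degenerate Gaussians).** For every $n$ and $0<\epsilon\le1$, the closed bicone $(\overline{\mathrm{VPM}}(n),d_{H,\epsilon})$ has an 86-stable barycenter.

*Proof.* The map $X\mapsto(X+\epsilon I)/(1+2\epsilon)$ sends the enlarged bicone onto $\mathrm{VPM}(n)$. It sends the closed bicone onto the interval $\gamma I\preceq X\preceq(1-\gamma)I$, where $\gamma=\epsilon/(1+2\epsilon)\le\frac13$.

Let $\mu$ be supported in this interval. Then $Z$ lies in it, and $G_1\succeq\gamma I$ by monotonicity. Hence
$$2F\succeq I-\bar ZP_1\bar Z\succeq\Big(1-\frac{(1-\gamma)^2}{1+\gamma}\Big)I\succeq2\gamma I.$$
The same holds for $I-F$, so $b(\mu)$ lies in the interval. ∎

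## 4 Barycenters on arbitrary domains

For a general cone, we pass to quadratic forms, take their Karcher mean, and return to the cone. Let $\mathrm{PD}(V)$ be the cone of positive-definite quadratic forms on $V$, with its Thompson distance. We use the same letter for a form and its polarization.

### 4.1 From quadratic forms to the cone

Let $\phi$ be a self-concordant barrier on $K$ with $\phi(tx)=\phi(x)-\nu\log t$. Such a function is $C^3$, has positive-definite Hessian, and tends to infinity at $\partial K$. It satisfies [19, §§2.1 and 2.3]
$$\|h\|_x^2\le\phi''(x)[h,h]\quad(h\in V),\qquad\|h\|_x\le-\phi'(x)[h]\quad(h\in K).\tag{7}$$
Every $K$ has such a barrier with $\nu=\dim V$ [5]. If $K=V\cap\mathrm{PD}(m)$ for a subspace $V\subset\mathrm{Sym}(m)$, one may instead take $\phi=-\log\det$ and $\nu=m$.

For $Q\in\mathrm{PD}(V)$, let $R(Q)$ be the unique minimizer of $\frac12Q+\phi$ on $K$.

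**Lemma 3 (Return map).** The map $R$ is $\frac12\sqrt\nu$-Lipschitz. If $\|h\|_x^2\le Q(h)\le e^{2A}\|h\|_x^2$ for all $h$, then $d_T(R(Q),x)\le A+\frac12\log\nu$.

*Proof.* The point $y=R(Q)$ is determined by
$$Q(y,h)+\phi'(y)[h]=0\qquad(h\in V).\tag{8}$$
In particular, $R$ is $C^1$ by the implicit function theorem. Taking $h=y$ gives $Q(y)=\nu$.

Let $Q$ move with speed at most one. Differentiate (8) and take $h=\dot y$:
$$\phi''(y)[\dot y,\dot y]=-\dot Q(y,\dot y)-Q(\dot y)\le\sqrt{\nu Q(\dot y)}-Q(\dot y)\le\nu/4.$$
The first claim follows from (7).

For the second, we have $\|y\|_x\le\sqrt{Q(y)}=\sqrt\nu$. By (7) and (8), also $\|x\|_y\le Q(y,x)\le e^A\sqrt\nu$. ∎

**Theorem 2 (Spectrahedra).** If the cone over $\Omega$ is $V\cap\mathrm{PD}(m)$ for a subspace $V\subset\mathrm{Sym}(m)$, then $\beta(\Omega)\le2\sqrt m$.

*Proof.* Take $\phi=-\log\det$, and put $Q_X(H)=\mathrm{tr}(X^{-1}HX^{-1}H)$ for $H\in V$. The map $X\mapsto Q_X$ is decreasing and homogeneous of degree $-2$, hence 2-Lipschitz. Equation (8) shows that $R(Q_X)=X$.

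Let $Q_*\mu$ be the image of $\mu$ under this map. By (2) and Lemma 3, $\mu\mapsto R(\Lambda(Q_*\mu))$ is $\sqrt m$-stable for $d_T$. Lemma 1 finishes the proof. ∎

### 4.2 From the cone to quadratic forms

For a general cone we start from inertia ellipsoids, as in the Binet–Legendre construction [15]. Their Lipschitz bound is proportional to the dimension. We reduce it by working in blocks along a fixed flag, at the price of a poor approximation of the norm.

**Lemma 4 (Slowly moving forms).** Let $\nu=\dim V$, and let $1\le p\le\nu$ be an integer. Put $r=\lceil\nu/p\rceil$ and $M=(\nu+1)^4$. There is a $(2p+6)$-Lipschitz map $x\mapsto Q_x$ from $K$ to $\mathrm{PD}(V)$ such that
$$\|h\|_x^2\le Q_x(h)\le M^{2r+2}\|h\|_x^2.$$

*Proof.* The *inertia form* of a norm in dimension $k$ is the inverse covariance of the uniform distribution on its unit ball. It lies between $\|\cdot\|^2$ and $(k+1)^2\|\cdot\|^2$ [8, Theorem 4.1].

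Suppose two norms agree within a factor $e^\epsilon$. The volumes of their balls then agree within $e^{k\epsilon}$, and their unnormalized second moments within $e^{(k+2)\epsilon}$. So their inertia forms are at Thompson distance at most $(2k+2)\epsilon$.

Fix a flag $0=V_0\subset\dots\subset V_r=V$ with $\dim V_j/V_{j-1}\le p$. For $x\in K$, define:

- $J$, the inertia form of $\|\cdot\|_x$;
- $J_j$, the inertia form of the quotient norm that $\|\cdot\|_x$ induces on $V_j/V_{j-1}$;
- $\tilde J_j$, the quotient form that $J$ induces on $V_j/V_{j-1}$;
- $\Pi_j$, the $J$-orthogonal projection onto $V_j$, and $\pi_j$, its composition with the quotient map to $V_j/V_{j-1}$.

The forms $J_j$ and $\tilde J_j$ agree within a factor $(\nu+1)^2$. By Pythagoras,
$$J(h-\Pi_jh)=\sum_{i>j}\tilde J_i(\pi_ih).\tag{9}$$
Set
$$Q_x(h)=\sum_{j=1}^rM^{2j}J_j(\pi_jh).$$
The comparison with $\|h\|_x^2$ follows from (9) with $j=0$.

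Now let $x$ move with speed at most one. The norms $\|\cdot\|_x$ and $\|\cdot\|_{x'}$ agree within $e^{d_T(x,x')}$. So $J$ has speed at most $2\nu+2$, and each $J_j$ has speed at most $2p+2$.

Differentiate the identity $J(h-\Pi_jh,v)=0$ for fixed $v\in V_j$, and then take $v=\dot\Pi_jh$. This gives
$$J(\dot\Pi_jh)\le(2\nu+2)^2J(h-\Pi_jh).$$
By (9), the right side involves only blocks of larger weight in $Q_x$. Consequently
$$M^{2j}J_j(\dot\pi_jh)\le4(\nu+1)^6M^{-2}Q_x(h)=\frac{4\,Q_x(h)}{(\nu+1)^2}.$$
The Cauchy–Schwarz inequality now yields
$$|\dot Q_x(h)|\le\Big(2p+2+\frac{4r}{\nu+1}\Big)Q_x(h)\le(2p+6)\,Q_x(h).\qquad∎$$

### 4.3 A sublinear bound

**Theorem 3 (Upper bound).** Every Hilbert geometry of dimension $N\ge1$ satisfies $\beta(\Omega)\le CN^{3/4}\sqrt{\log2N}$.

*Proof.* Let $\nu=N+1$, and choose a barrier with this parameter. With the forms of Lemma 4, put $Y(\mu)=R(\Lambda(Q_*\mu))$. By (2) and Lemmas 3 and 4, the map $Y$ is Lipschitz with constant $L_1=(p+3)\sqrt\nu$, and
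$$d_T(Y(\delta_x),x)\le A_1:=(r+1)\log M+\tfrac12\log\nu.$$
It remains to correct $Y$ near Dirac masses.

Suppose $\sigma\le1$, and choose an atom $y$ with $D(y)\le1$. Since $d_T(x,y)\le D(x)+D(y)$, Lemma 2 gives $d_T(Z,y)\le2$. Also $d_T(Y,y)\le L_1+A_1$. Thus
$$d_T(Z,Y)\le T/2,\qquad T:=2(2+L_1+A_1).$$

For all $\mu$, define
$$b(\mu)=\frac{\sinh((1-\theta)T)\,Z+\sinh(\theta T)\,Y}{\sinh T},\qquad\theta=\min(1,\sigma).$$
This map fixes Dirac masses and equals $Y$ when $\sigma\ge1$.

Let $\sigma\le1$. One of the two coefficients in the numerator is at least $\sinh(T/2)$. Using $\cosh t\le\sinh t+1$ for $t\ge0$, we obtain
$$\pm\partial_\theta b\preceq T\Big(b+\frac{Z+Y}{\sinh T}\Big)\preceq T\Big(1+\frac{1+e^{T/2}}{\sinh(T/2)}\Big)b\preceq5Tb.$$
By Lemma 2, the speed of $b$ is at most $(\max(5e^2,L_1)+10T)\,\omega$. Hence
$$\beta_T(K)\le C\Big(p\sqrt\nu+\frac\nu p\log\nu\Big).$$
Take $p=\lceil\nu^{1/4}\sqrt{\log\nu}\,\rceil$ and apply Lemma 1. ∎

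## 5 Obstructions to dimension-free barycenters

### 5.1 Positive quartic forms

We first impose symmetry by averaging with an invariant mean, a standard device in the nonlinear theory of Banach spaces [2, Chapter 7].

**Lemma 5 (Equivariance).** Let $G$ be a solvable group of linear automorphisms of $K$. If $(K,d_T)$ has an $L$-stable barycenter, then it has a $G$-equivariant one.

*Proof.* For fixed $\mu$ and $x$, all the points $g^{-1}b(g_*\mu)$ lie in the Thompson ball of radius $LW(\mu,\delta_x)$ about $x$. This ball is compact and convex.

Average these points with a right-invariant mean on $G$. The resulting map is equivariant and fixes Dirac masses. It is $L$-stable because the inequalities $b(\mu)\preceq e^{LW(\mu,\mu')}b(\mu')$ are linear in $b$. ∎

Let $\mathcal Q_m$ be the cone of quartic forms on $\mathbb R^m$ that are positive away from the origin. Its Thompson distance is
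$$d_T(p,q)=\max_{x\ne0}|\log p(x)-\log q(x)|.$$

**Theorem 4 (Lower bound).** For $m\ge2$, we have $\beta_T(\mathcal Q_m)\ge c\,(m/\log m)^{1/9}$.

We will average several rotated $\ell_4$ norms on a long chain of blocks. A trace identity limits the stability of the barycenter unless it drops sharply from each block to the next. The chain is too long for this to happen at every link.

*Proof.* Let $k\ge2$ be a power of two, and put
$$s=k^2,\qquad r=1+\lceil2s^{1/8}\log s\rceil,\qquad m=rs.$$
We show that $\beta_T(\mathcal Q_m)\ge s^{1/8}/25$.

This suffices, because consecutive values of $m$ have bounded ratio and $\beta_T(\mathcal Q_m)$ is nondecreasing in $m$. For the latter, note that $p\mapsto p+x_{m+1}^4$ and restriction to $\mathbb R^m$ are both 1-Lipschitz, with composition the identity.

*Step 1: The measure.* Following [24], index the coordinates of $\mathbb R^s$ by the affine plane $\mathbb F_k^2$. For a parallel class of lines, place the rows of a normalized $k\times k$ Hadamard matrix on each line. This gives an orthonormal basis. Using $k$ classes gives $k$ bases, and vectors from different bases have inner product $\pm s^{-1/2}$.

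Write $\mathbb R^m=E_1\oplus\dots\oplus E_r$ with $E_j=\mathbb R^s$. Let $(e^l_{j,i})_{i\le s}$ be the $l$-th basis of $E_j$. We call all these vectors *basis vectors*. Define
$$p_l(x)=\|x\|_l^4=\sum_{j,i}\langle x,e^l_{j,i}\rangle^4,\qquad\mu=\frac1k\sum_{l=1}^k\delta_{p_l}.$$
Comparison with the Euclidean norm on each block gives $d_T(p_l,p_{l'})\le\log s$.

Let $\|\cdot\|_l^*$ be the dual norm, and let $v$ be a basis vector. If $v$ belongs to the $l$-th basis, then $\|v\|_l=\|v\|_l^*=1$. Otherwise $\|v\|_l=s^{-1/4}$ and $\|v\|_l^*=s^{1/4}$. In particular,
$$\frac1k\sum_l\|v\|_l\le2s^{-1/4}.\tag{10}$$

Let $b$ be an $L$-stable barycenter. We may assume $L\le s^{1/8}$. By Lemma 5, we may also assume that $b$ commutes with $p\mapsto p\circ g$ for all block-triangular $g$ with diagonal blocks $\pm I$. Here triangular means that $gE_j\subset E_j\oplus\dots\oplus E_r$.

Put $q=b(\mu)$. Then $q$ is even in each block, and $d_T(q,p_1)\le L\log s$.

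*Step 2: Choosing a link.* Let $\lambda_j$ be the maximum of $q$ on the basis vectors of $E_j$. We have $s^{-L}\le\lambda_j\le s^L$ and $r-1\ge2L\log s$. So some $j<r$ satisfies $\lambda_j\le e\lambda_{j+1}$.

Fix a basis vector $v\in E_{j+1}$ with $q(v)=\lambda_{j+1}$. Then
$$q(w)\le e\,q(v)\qquad\text{for every basis vector }w\in E_j.\tag{11}$$

For $\xi\in E_j$, consider the shear $g_\xi(x)=x+\langle\xi,x\rangle v$. We have $g_\xi g_{\xi'}=g_{\xi+\xi'}$, and
$$\|g_{\pm\xi}x\|_l\le(1+\|v\|_l\|\xi\|_l^*)\|x\|_l.$$
Therefore
$$d_T(p_l\circ g_\xi,\ p_l\circ g_{\xi'})\le4\|v\|_l\|\xi-\xi'\|_l^*.\tag{12}$$

*Step 3: Recovering the shear from a form.* For $p\in\mathcal Q_m$, define $\psi(p)\in E_j$ by
$$\langle\psi(p),w\rangle=\frac14\,\frac d{dt}\Big|_{t=0}\log p(v+tw)\qquad(w\in E_j).$$
The map $\psi$ is smooth, and homogeneity of $p$ gives
$$\psi(p\circ g_\xi)=\psi(p)+\xi.\tag{13}$$

We bound its differential at $q$. Let $w\in E_j$ be a basis vector. By evenness, there is a real number $a$ such that
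$$q(v+tw)=q(v)+at^2+q(w)t^4,\qquad q(w+tv)=q(w)+at^2+q(v)t^4.$$
Equivariance, (10) and (12) give $d_T(q\circ g_{tw},q)\le8L|t|$. Evaluate both forms at $w$ and use (11). For $|t|\le1/(8L)$ we find
$$at^2\le q(w+tv)\le e^2q(v),\qquad\text{and hence}\qquad q(v+tw)\le9q(v).$$

Now let $h$ be a quartic form with $\|h\|_q\le1$. The polynomial $t\mapsto h(v+tw)$ has degree at most four and is bounded by $9q(v)$ on the same interval. By Bernstein's inequality, its derivative at zero is at most $4\cdot8L\cdot9q(v)$ in absolute value.

Since $q(v+tw)$ has no linear term, it follows that $|\langle d\psi_q(h),w\rangle|\le72L$. By continuity, every $p$ in some neighborhood of $q$ satisfies
$$|\langle d\psi_p(h),w\rangle|\le73L\|h\|_p\tag{14}$$
for all quartic forms $h$ and all basis vectors $w\in E_j$.

*Step 4: The trace identity.* On $E_j^k$, define
$$\Phi(\xi_1,\dots,\xi_k)=b\Big(\frac1k\sum_l\delta_{p_l\circ g_{\xi_l}}\Big),\qquad\Psi=\psi\circ\Phi.$$
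The map $\Phi$ is locally Lipschitz, and $\Phi(0)=q$. By Rademacher's theorem, it is differentiable at a point so close to $0$ that (14) holds at its value. At this point, stability and (12) give
$$\|\partial_l\Phi[e^l_{j,i}]\|_\Phi\le\frac{4L}k\|v\|_l.$$

By equivariance and (13), adding the same $\xi$ to all the arguments adds $\xi$ to $\Psi$. Hence $\sum_l\partial_l\Psi$ is the identity of $E_j$. Compute the trace of the $l$-th summand in the $l$-th basis. By (14) and (10),
$$s=\sum_{l,i}\langle\partial_l\Psi[e^l_{j,i}],e^l_{j,i}\rangle\le s\cdot73L\cdot\frac{4L}k\sum_l\|v\|_l\le584\,L^2s^{3/4}.$$
Thus $L\ge s^{1/8}/25$. ∎

**Corollary 2 (Polynomial growth).** $\beta_N\ge cN^{1/37}$.

*Proof.* We may assume that $N$ is large. Let $m=\lfloor N^{1/4}\rfloor$, so that $\dim\mathcal Q_m\le N$. Take the product of $\mathcal Q_m$ with a positive orthant to obtain a cone of dimension $N+1$. The factor $\mathcal Q_m$ embeds in it by a 1-Lipschitz map with a 1-Lipschitz left inverse. Lemma 1 and Theorem 4 give $\beta_N\ge cN^{1/36}(\log N)^{-1/9}$. ∎

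### 5.2 Correlation matrices

The obstruction passes to other domains through approximation and through faces.

**Lemma 6 (Limits and faces).**

1. If domains $\Omega_k\supset\Omega$ of the same dimension converge to $\Omega$ in Hausdorff distance, then $\beta(\Omega)\le\sup_k\beta(\Omega_k)$.
2. If $\Omega$ is the relative interior of a face of $\overline{\Omega'}$, then $\beta(\Omega)\le\beta(\Omega')$.

*Proof.* In case 1, let $\iota_k:\Omega\to\Omega_k$ be the inclusion. In case 2, put $\Omega_k=\Omega'$ and $\iota_k(x)=(1-\frac1k)x+\frac1ko$, for a fixed $o\in\Omega'$. These maps are affine, so they do not increase Hilbert distances.

Let $b_k$ be $L$-stable on $\Omega_k$. Define $b(\mu)$ as the limit of $b_k(\iota_{k*}\mu)$ along a fixed free ultrafilter. Then $b(\delta_x)=x$.

Put $\rho=e^{LW(\mu,\mu')}$. In homogeneous coordinates, stability provides $a_k\in[1/\rho,1]$ with
$$a_k\,b_k(\iota_{k*}\mu')\preceq b_k(\iota_{k*}\mu)\preceq\rho a_k\,b_k(\iota_{k*}\mu').$$
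These inequalities pass to the limit. Points that dominate positive multiples of each other lie in the relative interior of the same face, and the inequalities then hold in the cone over that face. Taking $\mu'=\delta_x$ shows that $b(\mu)\in\Omega$. Taking a general $\mu'$ shows that $b$ is $L$-stable. ∎

Let $\mathcal E_n$ be the open elliptope of positive-definite $n\times n$ matrices with unit diagonal.

**Theorem 5 (Elliptopes).** We have $\beta(\mathcal E_n)\le2\sqrt n$, and $\beta(\mathcal E_n)\to\infty$ as $n\to\infty$.

*Proof.* The upper bound is a case of Theorem 2. The sequence is nondecreasing by Lemma 6, since $\overline{\mathcal E_n}$ is affinely equivalent to the face $X_{n,n+1}=1$ of $\overline{\mathcal E_{n+1}}$.

By Corollary 2 and Lemma 6, $\beta$ is unbounded on polytopes. It remains to realize each polytope as a face of an elliptope. We use the standard description of these faces by kernels [13].

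Up to affine equivalence, the polytope is a section of a cube $[-1,1]^s$ that meets the open cube. It is cut out by finitely many equations $\langle a,y\rangle=\text{const}$. Associate with each of its points the matrix
$$Y=\bigoplus_{i=1}^s\begin{pmatrix}1&y_i\\y_i&1\end{pmatrix}.$$
These are exactly the positive semidefinite matrices with prescribed values of $u^\top Yu$ for the following vectors $u$:

- the coordinate vectors $e_i$;
- the sums $e_i+e_j$ with $i$ and $j$ in different blocks;
- the vector $\sum_i(e_{2i-1}+a_ie_{2i})$ for each defining equation.

The prescribed values are positive, because some $Y$ is positive definite. Rescale the vectors so that all these values equal one, and let $U$ have them as columns. Since $U$ has full row rank, $Y\mapsto U^\top YU$ is an affine bijection onto the set of correlation matrices that vanish on $\ker U$. This set is a face. ∎

## 6 Discussion with some perspectives

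Table 1 collects the bounds. The bicone and the elliptope are both sections of a positive-definite cone, and both have distances given by extreme eigenvalues. Only the bicone can be averaged with a constant independent of the matrix size.

**Table 1.** Stability constants for the Hilbert distance.

| Domain | Lower bound | Upper bound |
|---|---|---|
| Projectivized $\mathrm{PD}(n)$ | $1$ | $1$, by [14] |
| Bicone $\mathrm{VPM}(n)$ | $1$ | $86$ |
| Elliptope $\mathcal E_n$ | tends to $\infty$ | $2\sqrt n$ |
| Worst domain of dimension $N$ | $cN^{1/37}$ | $CN^{3/4}\sqrt{\log2N}$ |

The barycenter of Definition 3 requires two Karcher means, the pairwise distances between the data points, one weighted sum, and a fixed number of matrix products and inversions. We have not optimized the constant 86.

Two questions are left open. The first is the true exponent of $\beta_N$. The second is the growth rate for elliptopes and other spectrahedra: the proof of Theorem 5 gives no rate, and we do not know whether the growth is polynomial in the matrix size.

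## References

1. G. Basso, Extending and improving conical bicombings, arXiv:2005.13941.
2. Y. Benyamini and J. Lindenstrauss, *Geometric Nonlinear Functional Analysis*, AMS, 2000.
3. P. de la Harpe, On Hilbert's metric for simplices, in *Geometric Group Theory*, Vol. 1, Cambridge University Press, 1993.
4. A. Es-Sahib and H. Heinich, Barycentre canonique pour un espace métrique à courbure négative, *Séminaire de Probabilités XXXIII*, 1999.
5. R. Hildebrand, Canonical barriers on convex cones, *Math. Oper. Res.* 39 (2014).
6. S. Ivanov and A. Lytchak, Rigidity of Busemann convex Finsler metrics, arXiv:1711.02951.
7. A. T. James, The variance information manifold and the functions on it, in *Multivariate Analysis III*, 1973.
8. R. Kannan, L. Lovász and M. Simonovits, Isoperimetric problems for convex bodies and a localization lemma, *Discrete Comput. Geom.* 13 (1995).
9. J. Karwowski and F. Nielsen, Hilbert geometry of the symmetric positive-definite bicone: Application to the geometry of the extended Gaussian family, arXiv:2508.14369.
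10. P. Kelly and E. G. Straus, Curvature in Hilbert geometries, *Pacific J. Math.* 8 (1958).
11. K. Koufany, Sparsity-preserving means on a homogeneous convex cone, arXiv:2609.07555.
12. L. V. Kovalev, Lipschitz clustering in normed spaces and barycentric spaces, arXiv:2610.31555.
13. M. Laurent and S. Poljak, On the facial structure of the set of correlation matrices, *SIAM J. Matrix Anal. Appl.* 17 (1996).
14. J. Lawson and Y. Lim, Monotonic properties of the least squares mean, *Math. Ann.* 351 (2011).
15. V. S. Matveev and M. Troyanov, The Binet–Legendre metric in Finsler geometry, *Geom. Topol.* 16 (2012).
16. M. Mendel and A. Naor, Spectral calculus and Lipschitz extension for barycentric metric spaces, *Anal. Geom. Metr. Spaces* 1 (2013).
17. C. Mostajeran, N. Da Costa, G. Van Goffrier and R. Sepulchre, Differential geometry with extreme eigenvalues in the positive semidefinite cone, *SIAM J. Matrix Anal. Appl.* 45 (2024).
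18. A. Navas, An $L^1$ ergodic theorem with values in a non-positively curved space via a canonical barycenter map, *Ergodic Theory Dynam. Systems* 33 (2013).
19. Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, 1994.
20. F. Nielsen and K. Sun, Clustering in Hilbert's projective geometry: The case studies of the probability simplex and the elliptope of correlation matrices, in *Geometric Structures of Information*, Springer, 2019.
21. R. D. Nussbaum, Hilbert's projective metric and iterated nonlinear maps, *Mem. Amer. Math. Soc.* 391 (1988).
22. R. D. Nussbaum and C. Walsh, A metric inequality for the Thompson and Hilbert geometries, *J. Inequal. Pure Appl. Math.* 5 (2004).
23. K.-T. Sturm, Probability measures on metric spaces of nonpositive curvature, *Contemp. Math.* 338 (2003).
24. P. Wocjan and T. Beth, New construction of mutually unbiased bases in square dimensions, *Quantum Inf. Comput.* 5 (2005).
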